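# Belief Propagation from Reference Information Is Bayes-Optimal for Balanced Two-Class Naive Bayes with Any Symmetric Dirichlet Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak labels obtained from reference documents can be improved by retraining on an unlabeled corpus. This paper determines how far that improvement can go when the corpus size is proportional to the vocabulary size and document lengths do not grow. The setting has two equally likely classes, word contrasts drawn from a known symmetric Beta law, and a reference that gives noisy evidence about each word. It includes the Dirichlet-multinomial mixture with any symmetric prior. We prove that belief propagation, a soft leave-one-out form of naive Bayes retraining, converges to the asymptotic accuracy of the best possible classifier. This holds for every ratio of documents to words, every length distribution with finite mean, and every informative reference in the model, however weak. We also locate the corpus size below which the corpus alone is uninformative, and show that optimality can fail for a prior with many exactly neutral words. The main tool is a new noise comparison inequality for Pólya urns.

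## 1 Introduction

Document Classification using Reference Information (DCRI) [1] labels a corpus by comparing it with external documents, and then retrains a naive Bayes classifier on its own predictions. The theorem in [1] concerns one retraining step, with two classes and infinitely many documents per word. The experiments in [1] concern a different regime. There the number of documents is comparable to the number of words, iteration helps little on small corpora, and the reference matters most at intermediate sizes.

This leaves the central question open. Given a finite supply of documents per word, how accurate can any classifier be, and can iteration from a weak reference get there? Iteration might settle at a poor fixed point, although an exhaustive search over labelings would do better. We show that for the standard Bayesian prior this does not happen, provided the classes are two and balanced and the retraining is done by belief propagation.

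### 1.1 Motivating Use Case: Words of Unequal Strength

In the Noisy Vocabulary Model of [1], every word favors its class by the same factor. Real vocabularies mix decisive words with nearly useless ones. Additive smoothing with parameter $a$ corresponds to a Dirichlet($a$) prior, which allows this variation. A classifier must then learn both the direction and the strength of each word from a few uncertain labels.

### 1.2 Contributions

All results assume two equally likely classes, known prior and noise parameters, and a number of documents proportional to the number of words.

**Optimality of Iteration (Theorem 5.1).** For every symmetric Beta prior, the limiting accuracy is nondecreasing in the number of rounds and converges to the Bayes-optimal accuracy, with an explicit rate.

**A Critical Corpus Size (Theorem 5.2).** Below an explicit size, the advantage over guessing vanishes with the reference. Above it, an arbitrarily weak reference yields an advantage bounded away from zero.

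**The Prior Matters (Proposition 5.3).** With enough neutral words, belief propagation is strictly suboptimal.

## 2 Related Work

**Semi-Supervised Naive Bayes.** Retraining on inferred labels goes back to Nigam et al. [2]. The Dirichlet-multinomial mixture is a standard model for short texts [3]. Exact Bayes risks are known for dense Gaussian analogues [4, 5].

**Optimality of Belief Propagation.** For the sparse two-community block model, optimality was proved at large signal strength by Mossel, Neeman and Sly [6]. It was studied with side information in [7, 8] and proved for all parameters by Yu and Polyanskiy [9]. See [10] for a recent robust version.

Yu and Polyanskiy measure how much noise must be added to one fixed point to make it worse than another. They use a strict form of the "stringy tree" lemma of Evans, Kenyon, Peres and Schulman [11]. We borrow this strategy, and our two-point case $a=0$ is essentially theirs. The stringy tree lemma concerns binary hidden variables. For $a>0$ a word carries a continuous variable and couples arbitrarily many documents, so a new inequality is needed.

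**Continuous Strengths and Hyperedges.** Our message updates are those used for crowdsourcing by Liu, Peng and Ihler [12], with words in the role of workers. Ok et al. [13] prove optimality there under conditions on the degrees. In general, regions of suboptimality occur for some priors [14], and the Kesten–Stigum threshold is not tight for some hypergraph block models [15]. To our knowledge, optimality at all degrees was not known for any continuous prior on word strengths.

## 3 The Algorithm

For $a>0$, let $\pi_a$ have density proportional to $(1-t^2)^{a-1}$ on $[-1,1]$. Let $\pi_0$ be uniform on $\{\pm1\}$. For a law $\pi$, define

$$B_\pi(z_1,\dots,z_d)=\frac{\int t\prod_j(1+tz_j)\,\pi(dt)}{\int \prod_j(1+tz_j)\,\pi(dt)},$$

with value $0$ if the denominator vanishes.

**Input.** Each token is an edge $e$ joining a document $n$ to a word $v$. The reference gives word $v$ a possibly empty list $\xi_v$ of votes in $\{\pm1\}$. An occurrence in the reference document of a class is a vote for that class. Document $n$ has an expert label $\ell_n\in\{0,\pm1\}$, where $0$ means unlabeled. The parameters are $a\ge0$ and $\tau,\rho\in(0,1]$.

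**Initial Label.** In round $0$, set $u_e=\tau B_{\pi_a}(\rho\xi_v)$.

**Iterated Label.** In each later round, update all $m_e$ and then all $u_e$:

$$m_e=B_{\pi_0}\big(\ell_n,(u_{e'})_{e'\ni n,\,e'\ne e}\big),\qquad u_e=\tau B_{\pi_a}\big(\rho\xi_v,(\tau m_{e'})_{e'\ni v,\,e'\ne e}\big).$$

After round $k$, document $n$ has score $m_n^{(k)}=B_{\pi_0}(\ell_n,(u_e)_{e\ni n})$. Its label is the sign of the score, with ties broken at random. Each round takes polynomially many arithmetic operations.

This is standard belief propagation. Suppose $a>0$, $\tau=\rho=1$, and the incoming labels are $\pm1$. Then $(1+u_e)/(1-u_e)=(a+n_+)/(a+n_-)$, where $n_\pm$ count the votes and the other tokens in each class. This is the smoothed naive Bayes weight. The algorithm differs from DCRI in keeping soft labels, retaining the reference, and leaving each token out of its own update.

## 4 Data Generating Model

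There are $N$ documents and $V$ words, with $N/V\to\alpha\in(0,\infty)$. All laws below are fixed as $N\to\infty$.

1. **Words.** The pairs $(f_v,r_v)$ are i.i.d., with frequency $f_v>0$, $\mathbb Ef_v=1$, and number of votes $r_v\in\{0,1,\dots\}$. Independently, the contrasts $t_v$ are i.i.d. with law $\pi_a$.
2. **Corpus.** Labels $y_n$ are i.i.d. uniform on $\{\pm1\}$. Lengths $L_n$ are i.i.d. with mean $L\in(0,\infty)$. A document with label $y$ draws its tokens independently with probabilities $f_v(1+\tau yt_v)/Z_y$, where $Z_y$ normalizes.
3. **Reference.** Given $t_v$, the $r_v$ votes are independent signs with mean $\rho t_v$.
4. **Expert labels.** Each label is revealed independently with probability $\eta\in[0,1)$.

**The Dirichlet-Multinomial Mixture.** Let $G_{v,\pm}$ be independent Gamma($a$) variables. Put $f_v=(G_{v,+}+G_{v,-})/2a$, $t_v=(G_{v,+}-G_{v,-})/(G_{v,+}+G_{v,-})$ and $\tau=1$. The two class distributions are then independent Dirichlet($a$) vectors.

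**The Noisy Vocabulary Model.** In the notation of [1], take $a=0$, $\tau=2\lambda-1$, $f_v=1$, $r_v\in\{0,1\}$ with $\mathbb P(r_v=0)=p_M$, and $\rho=(p_G-p_C)/(p_G+p_C)$. This is the two-class model of [1] with word types drawn independently. With $\eta=0$, round $0$ gives its initial label.

## 5 Theoretical Property: Iteration Attains the Optimal Accuracy

Let $A_k(N)$ be the expected fraction of correct labels after round $k$. Let $A^*(N)$ be the largest expected fraction attainable by any function of the data, at any computational cost.

**Theorem 5.1** (Optimality of Iteration). *In the model of Section 4, let $a\ge0$ and $\mathbb P(r_v\ge1)>0$. Then $A_k=\lim_N A_k(N)$ exists, is nondecreasing in $k$, and*

$$\lim_{N\to\infty}A^*(N)=A_\infty:=\lim_{k\to\infty}A_k .$$

*Moreover, $A_\infty-A_k\le C(k+1)^{-1/4}$, and $A_\infty-A_k\le Ce^{-ck}$ if $\tau<1$, with constants depending on the model. The scores recover the posterior:*

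$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb E\big(m_1^{(k)}-\mathbb E[y_1\mid\text{data}]\big)^2=0.$$

*No estimator asymptotically exceeds $A_\infty$ even if it knows every $f_v$ and is scored after the better of the two global relabelings.*

The last statement covers unsupervised baselines, which are scored in this way. Now define

$$\kappa=\frac{\alpha\,\tau^4\,\mathbb E[f_v^2]\;\mathbb E[L_n(L_n-1)]}{(2a+1)^2}\in[0,\infty],\qquad 0\cdot\infty=0.$$

**Theorem 5.2** (Critical Corpus Size). *In the model of Section 4, let $\eta=0$.*

1. *If $\kappa<1$, then*
$$(2A_\infty-1)^2\le \frac{L\tau^2\rho^2\,\mathbb E[f_vr_v]}{(2a+1)^2(1-\kappa)}.$$
*If also there is no reference, every estimator has $N^{-1}\sum_n\hat y_ny_n\to0$ in probability.*
2. *If $\kappa>1$ and $\mathbb P(r_v\ge1)>0$, then $A_\infty\ge\frac12+c$, where $c>0$ does not depend on the reference.*

For the Dirichlet-multinomial mixture, the critical size is $N=2a(2a+1)V/\mathbb E[L_n(L_n-1)]$.

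**Proposition 5.3** (The Prior Matters). *Replace $\pi_a$ by $(1-\varepsilon)\delta_0+\varepsilon\pi_0$ as the word prior, in both the model and the algorithm. For suitable parameters with an informative reference, $\sup_kA_k\le0.51$ and $\liminf_NA^*(N)\ge0.55$.*

The proof of Theorem 5.1 has four steps.

1. Lemma A.1 introduces an order on message laws that both updates preserve.
2. Lemmas B.1 and B.2 bound the posterior variance of a word's contrast.
3. Lemma C.1, the key step, shows that adding noise to all inputs of an update harms it no more than adding the same noise to its output.
4. Appendix D shows that iteration from the reference catches up with iteration from the true labels. The latter bounds the accuracy of every estimator.

## 6 Conclusion

For two balanced classes and a symmetric Beta prior, belief propagation from any informative reference attains the best asymptotic accuracy that the data allow. The results do not cover more classes, unequal class proportions, hard-label retraining, or adaptively chosen expert labels.

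# A Appendix: An Order on Message Laws

All message laws are symmetric laws on $[-1,1]$. For $s\in[0,1)$, put

$$\Phi_s(z)=\frac{z^2}{1-sz^2},\qquad \Phi_s(P)=\int\Phi_s\,dP.$$

Write $P\succeq Q$ if $\Phi_s(P)\ge\Phi_s(Q)$ for all $s$. This is the less-noisy order in its $\chi^2$ form [16], but only the definition is used.

For $\varphi\in[0,1]$, let $\varphi P$ be the law of $\varphi z$ with $z\sim P$. Then $P\succeq\varphi P$. Also $P\succeq Q$ implies $\varphi P\succeq\varphi Q$, because $\Phi_s(\varphi z)=\varphi^2\Phi_{s\varphi^2}(z)$.

Let $t$ have a symmetric law $\pi$. Given $t$, draw independent inputs $z_j$ with laws $(1+tz)P_j(dz)$. The posterior mean of $t$ is $M=B_\pi(z_1,\dots,z_d)$. Denote its law by $\mathcal B_\pi(P_1,\dots,P_d)$.

**Lemma A.1** (Monotonicity). *$\mathcal B_\pi$ preserves $\succeq$ in each argument.*

*Proof.* Condition on all inputs except one, $z\sim P$. Let $\mu,\mu_2$ be the first two posterior moments of $t$ given those inputs. Then $z$ has law $(1+\mu z)P(dz)$ and $M=(\mu+\mu_2z)/(1+\mu z)$.

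For $s=\sigma^2>0$,

$$2s\,\Phi_s(M)=\frac1{1+\sigma M}+\frac1{1-\sigma M}-2.$$

With $\beta=(\mu+\sigma\mu_2)/(1+\sigma\mu)$,

$$\frac{1+\mu z}{1+\sigma M}=\frac1{1+\sigma\mu}\Big[1+(2\mu-\beta)z+\frac{(\mu-\beta)^2z^2}{1+\beta z}\Big].$$

Its integral against the symmetric law $P$ is a constant plus a nonnegative multiple of $\Phi_{\beta^2}(P)$. Here $|\beta|<1$ unless the posterior is a point mass, in which case the multiple is zero. The same applies to $-\sigma$. The case $s=0$ follows by a limit. ∎

# B Appendix: Posterior Variance Inequalities

Fix $a>0$, and put $D=2a+1$ and $T_a=\min\{1,\,2D/(D+2)\}$. Thus $T_a=1$ exactly when $a\ge\frac12$. For a law on $[-1,1]$ with moments $\mu,\mu_2,\mu_3$, write

$$S=\mu_2-\mu^2,\qquad K=\frac{1-\mu_2}{2a}.$$

Integration by parts gives the Stein identity

$$\int t\,g\,d\pi_a=\int\frac{1-t^2}{2a}\,g'\,d\pi_a.\tag{1}$$

First consider the law proportional to $e^{ht}\pi_a(dt)$. Put $\zeta=\mu^2$ and $\delta=1-S/K$. By (1),

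$$\mu=hK,\qquad \frac{d\mu}{dh}=S=1-\zeta-2aK,\qquad h\frac{dK}{dh}=S-K,\qquad K=\frac{1-\zeta}{D-\delta}.\tag{2}$$

Here $\mu$ is a ratio of Bessel functions. Part (ii) below is a bound of Amos [17], and part (i) with $T_a=1$ involves the approximation in [18]. We prove all three parts for completeness.

**Lemma B.1** (Exponential Tilts). *For every $h$:*

- *(i) $\delta\ge T_a\zeta$;*
- *(ii) $S\le DK^2$;*
- *(iii) if $a<\frac12$, then $\delta-\zeta\le\frac a2(1-DK)$.*

*Proof.* By symmetry and continuity, assume $h>0$. For $0<T\le D$, the function $H(\mu)=\mu(D-T\mu^2)/(1-\mu^2)$ is increasing, with

$$H'=\frac{D+(D-3T)\zeta+T\zeta^2}{(1-\zeta)^2}.$$

Let $g(h)=H(\mu(h))-h$. By (2), $g=\mu(\delta-T\zeta)/(1-\zeta)$, and $g(0)=0$.

Also $g'=H'S-1$, and $S=(1-\zeta)(1-\delta)/(D-\delta)$ is decreasing in $\delta$. Substituting $\delta=T\zeta$ into $g'$ gives

$$\frac{\zeta\,p_T(\zeta)}{(1-\zeta)(D-T\zeta)},\qquad p_T(\zeta)=2D-(D+2)T+(3T-D)T\zeta-T^2\zeta^2.$$

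So $g'$ is at least this expression where $g\le0$, and at most this expression where $g\ge0$. Since $\zeta$ increases with $h$, integrating from the last zero of $g$ gives the comparison rule

$$p_T\ge0\text{ on }[0,\zeta]\ \Rightarrow\ \delta\ge T\zeta,\qquad p_T\le0\text{ on }[0,\zeta]\ \Rightarrow\ \delta\le T\zeta.\tag{3}$$

(i) For $T=T_a$, the concave polynomial $p_T$ has $p_T(0)\ge0$ and $p_T(1)=2(D-T)(1-T)\ge0$. Apply (3).

(ii) Fix $c>D$ and let $G=cK^2-S=cK^2+\mu^2+2aK-1$. At $h=0$ we have $K=S=1/D$, so $G>0$. At a first zero of $G$, $S=cK^2$, and $cK\le1$ by (i). There (2) gives

$$\tfrac h2G'=(cK+a)(S-K)+h\mu S=K\big[c-a-(1+a)cK\big]\ge K(c-D)>0.$$

This is impossible at a first zero. Let $c\downarrow D$.

(iii) As a polynomial in $T\zeta$, $p_T$ has discriminant $(9T-D-8)(T-D)$. Thus $p_T\le0$ for $T=1+2a/9$, and (3) gives $\delta\le(1+2a/9)\zeta$. Consequently

$$1-DK=\frac{D\zeta-\delta}{D-\delta}\ge\frac{16a\zeta}{9(D-\delta)}\ge0.$$

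This settles the case $\delta\le\zeta$.

Suppose $\delta>\zeta$. Since $p_1=(1-\zeta)(\zeta+D-2)$, rule (3) forces $\zeta>2-D$. Hence $D-\delta<4a$ and $1-DK\ge4\zeta/9$. Therefore $\delta-\zeta\le2a\zeta/9\le\frac a2(1-DK)$. ∎

**Lemma B.2** (Log-Concave Tilts). *Let $\nu$ be a probability law with a positive log-concave density relative to $\pi_a$.*

- *(i) $S\le K(1-T_a\mu^2)$.*
- *(ii) Suppose $a<\frac12$ and $\sqrt{T_a}<m<1$, and put $\gamma=a/2$. Let $\nu^+\propto(1+mt)\nu$ have mean $\mu^+$ and variance $S^+$. Then*

$$\frac{(1+m\mu)S^+}{1-m^2(\mu^+)^2}\le\int\frac{(1-t^2)(1+\gamma mt)}{2a}\,d\nu.\tag{4}$$

*Proof.* We use a standard comparison [19]. If two laws have equal means and $d\nu_1/d\nu_2$ is log-concave, then $\int\psi\,d\nu_1\le\int\psi\,d\nu_2$ for convex $\psi$. To see this, note that the density ratio is at least $1$ exactly on an interval, and subtract from $\psi$ its chord over that interval.

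(i) Compare $\nu$ with the exponential tilt of equal mean. The latter has larger $S$ and smaller $K$. Apply Lemma B.1(i).

(ii) After division by $1+m\mu$, the right side of (4) is the $\nu^+$-mean of

$$\frac1{2a}\Big[\gamma(1-t^2)+(1-\gamma)\frac{1-t^2}{1+mt}\Big],$$

which is concave. Compare $\nu^+$ with the law proportional to $(1+mt)e^{ht}\pi_a$ that has mean $\mu^+$. It then suffices to prove (4) for $\nu\propto e^{ht}\pi_a$. By continuity, take $h\ne0$.

By (2), $\mu_3-\mu\mu_2=d\mu_2/dh=(1-\mu_2)(K-S)/\mu$. Expanding,

$$(1+m\mu)^2S^+=S(1-m^2\mu_2)+m(1-\mu_2)(K-S)\frac{1+m\mu}{\mu}.$$

Also $(1+m\mu)(1-m\mu^+)=1-m^2\mu_2$. So the left side $R$ of (4) satisfies

$$R\,(1+m\mu^+)=S+(K-S)\,\frac{1-\mu_2}{1-m^2\mu_2}\cdot\frac{m(1+m\mu)}{\mu}.\tag{5}$$

The right side of (4) is $K(1+\gamma m\tilde t)$, where $\tilde t=(\mu-\mu_3)/(1-\mu_2)\in[-1,1]$. The formula for $\mu_3$ gives $\mu\tilde t=1-DK\ge0$. Recall that $K\ge S$.

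*Case $\mu>0$.* Lemma B.1(iii) says $\delta/\mu\le\mu+\gamma\tilde t$. Since $\mu^+\ge\mu$, (5) gives

$$R(1+m\mu^+)\le K(1+m\delta/\mu)\le K(1+m\mu+\gamma m\tilde t)\le K(1+m\mu^+)(1+\gamma m\tilde t).$$

*Case $\mu<0$.* The right side of (5) is at most $S$. Moreover,

$$1+m\mu^+=1+m\mu+\frac{m^2S}{1+m\mu}\ge2m\sqrt S.$$

By Lemma B.1(ii) and $m^2>2D/(D+2)>D/2$, we get $R\le K\sqrt D/(2m)<K/\sqrt2$. Since $\gamma<\frac14$, the right side of (4) is at least $3K/4$. ∎

# C Appendix: Input Noise Versus Output Noise

**Lemma C.1** (Scaling). *For all $a\ge0$ and $\varphi\in[0,1]$,*

$$\mathcal B_{\pi_a}(\varphi P_1,\dots,\varphi P_d)\succeq\varphi\,\mathcal B_{\pi_a}(P_1,\dots,P_d).$$

*Proof.* The magnitudes $m_j=|z_j|$ are independent of $t$, so condition on them. The signs $x_j$ then have likelihood $\prod_j(1+m_jx_jt)/2$. Write $M_m$ for the posterior mean.

The quantity $\mathbb E\Phi_s(M_m)$ is continuous in $m$ and in the moments of the prior, and $\pi_a\to\pi_0$ weakly as $a\downarrow0$. So we may assume $a>0$, all $m_j<1$, and $\varphi>0$.

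It suffices to prove, for every $m$ and every $\Phi=\Phi_s$, that

$$\sum_jm_j\,\partial_{m_j}\mathbb E\Phi(M_m)\le\mathbb E[M_m\Phi'(M_m)].\tag{6}$$

Indeed, for $\lambda\in[\varphi,1]$ the function $z\mapsto\Phi_s(\varphi z/\lambda)$ is a positive multiple of some $\Phi_{s'}$. So (6) makes $\lambda\mapsto\mathbb E\Phi_s(\frac\varphi\lambda M_{\lambda m})$ nonincreasing. Comparing $\lambda=\varphi$ with $\lambda=1$ proves the lemma.

**Step 1. The left side of (6).** Fix $j$ and the other signs $x_{-j}$. Let $\mu,\mu_2,S,K$ refer to the posterior given $x_{-j}$, which is a log-concave tilt of $\pi_a$. With conditional probabilities $(1\pm m_j\mu)/2$, the posterior mean takes the values

$$M_\pm=\frac{\mu\pm m_j\mu_2}{1\pm m_j\mu},\qquad M_+\ge M_-.$$

Differentiation shows that this $x_{-j}$ contributes

$$\frac{m_j}2\,\mathbb P(x_{-j})\int_{M_-}^{M_+}(\mu_2-c\mu)\,\Phi''(c)\,dc.$$

The midpoint of the interval is $c_0=\mu(1-m_j^2\mu_2)/(1-m_j^2\mu^2)$, which has the sign of $\mu$. The function $\Phi''$ is even and nondecreasing in $|c|$, so $\mu\int_{M_-}^{M_+}(c-c_0)\Phi''(c)\,dc\ge0$. Also $\mu_2-c_0\mu=S/(1-m_j^2\mu^2)$.

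Put $\nabla_j=\Phi'(M_+)-\Phi'(M_-)\ge0$. The left side of (6) is then at most

$$\sum_j\sum_{x_{-j}}\frac{m_j}2\,\mathbb P(x_{-j})\,\frac{S}{1-m_j^2\mu^2}\,\nabla_j.\tag{7}$$

**Step 2. The right side of (6).** Let $\bar g(t)=\mathbb E[\Phi'(M)\mid t]$. The right side of (6) is $\mathbb E[t\bar g(t)]$. By (1), it equals

$$\sum_j\sum_{x_{-j}}\frac{m_j}2\,\mathbb P(x_{-j})\,K\,\nabla_j.$$

If $\max_jm_j^2\le T_a$, this dominates (7) term by term, by Lemma B.2(i). That covers every $a\ge\frac12$.

**Step 3. A strong input.** In the remaining case, $a<\frac12$ and the largest magnitude, say $m_1$, has $m_1^2>T_a$. Put $\gamma=a/2$. Let $\bar g_\gamma(t)$ be the mean of the same function $\Phi'(M(x))$ when $x_1$ is drawn with strength $\gamma m_1$. Write

$$\mathbb E[t\bar g]=\mathbb E[t(\bar g-\bar g_\gamma)]+\mathbb E[t\bar g_\gamma],$$

and apply (1) to the last term only. We again compare the coefficients of $\frac{m_j}2\nabla_j$ with those in (7).

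For $j\ge2$, let $\nu$ be the posterior given the signs $x_{-1,-j}$ other than $x_1$ and $x_j$. The coefficient is

$$\tfrac12\,\mathbb P(x_{-1,-j})\int\frac{(1-t^2)(1+\gamma m_1x_1t)}{2a}\,d\nu.$$

It dominates the coefficient in (7) by Lemma B.2(ii) and $m_j\le m_1$. If $x_1=-1$, reflect $t$ first.

For $j=1$, the coefficient is $\mathbb P(x_{-1})[(1-\gamma)\mu_2+\gamma K]$. It suffices to show

$$(1-\gamma)\mu_2+\gamma K\ge \frac S{1-\mu^2}.$$

This inequality is affine in $\gamma$. At $\gamma=0$ it follows from $\mu_2\le1$. At $\gamma=2a$ it rearranges to $S\le K(1-2a\mu^2)$, which follows from Lemma B.2(i) because $2a\le T_a$. So it holds at $\gamma=a/2$. ∎

Take $s=0$ in Lemma C.1, divide by $\varphi^2$, and let $\varphi\downarrow0$. Since $\pi_a$ has variance $1/(2a+1)$, we obtain

$$\mathbb EM^2\le\frac1{(2a+1)^2}\sum_j\mathbb Ez_j^2.\tag{8}$$

# D Appendix to Section 5: Proof of Theorem 5.1

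**Step 1. The local tree.** Steps 1 and 2 follow the standard reduction to trees [6]. Let $\Lambda_\pm$ be the total numbers of tokens in the two classes. By the law of large numbers, $Z_\pm/V\to1$ and $\Lambda_\pm/V\to\alpha L/2$.

Explore the neighborhood of document $1$ to a fixed depth. In the limit:

- A token of a document with label $y$ leads to a word whose $(f,r)$ is biased by $f$ and whose contrast has law $(1+\tau yt)\pi_a(dt)$.
- That word has independent Poisson numbers of further tokens in the two classes, with means $\alpha Lf(1\pm\tau t)/2$. Their total is Poisson($\alpha Lf$), independently of $t$.
- Each such token lies in a document of size-biased length.

Finite means imply $\max_vf_v=o_P(V)$ and $\max_nL_n=o_P(N)$, so repeated vertices have vanishing probability. The neighborhood, marked with labels and votes, therefore converges in total variation to this tree.

On the tree, each message is the conditional mean of the adjacent document's label given the corresponding subtree. Define two maps on laws:

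- $\mathrm{Doc}(U)$ applies $\mathcal B_{\pi_0}$ to the expert label and $\tilde L-1$ inputs of law $U$, and averages over the size-biased length $\tilde L$.
- $\mathrm{Word}_\rho(P)$ applies $\tau\mathcal B_{\pi_a}$ to $r$ inputs of magnitude $\rho$ and Poisson($\alpha Lf$) inputs of law $\tau P$, and averages over their numbers under the $f$-biased law.

Define $\mathrm{Root}$ like $\mathrm{Doc}$, but with $L_1$ inputs of law $U$. Set

$$U_0=\mathrm{Word}_\rho(\delta_0),\qquad \bar U_0=\mathrm{Word}_\rho(\pi_0),$$

and obtain $U_k,\bar U_k$ by applying $\mathrm{Word}_\rho\circ\mathrm{Doc}$ a total of $k$ times.

The score $m_1^{(k)}$ converges in law to $\mathrm{Root}(U_k)$. On the tree it is the posterior mean given the data to depth $2k+1$. Hence $A_k$ exists and is nondecreasing. The law $\mathrm{Root}(\bar U_k)$ is that of the posterior mean when the true labels at depth $2k+2$ are also given. Let $q_k$ and $\bar q_k$ be the second moments of these two laws.

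**Step 2. A bound for every estimator.** Call a vertex interior if its distance from document $1$ is at most $2k+1$. Reveal all $f_v$, and all labels and contrasts of non-interior vertices. Let $\bar m$ be the resulting posterior mean of $y_1$.

When the neighborhood is a tree, the posterior of the interior variables is the tree posterior reweighted by $Z_+^{-\Lambda_+}Z_-^{-\Lambda_-}$. Write $Z_\pm=F\pm\tau Y$, where $F=\sum_vf_v$ and $Y=\sum_vf_vt_v$.

Changing the interior variables changes $Y$ and $\Lambda_+$ by $O_P(1)$, and preserves $\Lambda_++\Lambda_-$. The derivatives of the log weight in $Y$ and in $\Lambda_+$ are

$$\tau\Big(\frac{\Lambda_-}{Z_-}-\frac{\Lambda_+}{Z_+}\Big)\qquad\text{and}\qquad\log\frac{Z_-}{Z_+}.$$

Both are $o_P(1)$, so the weight is asymptotically constant. Therefore $\mathbb E\bar m^2\to\bar q_k$, and

$$\mathbb E(\bar m-m_1^{(k)})^2=\mathbb E(y_1-m_1^{(k)})^2-\mathbb E(y_1-\bar m)^2\to\bar q_k-q_k.\tag{9}$$

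**Step 3. The reference gives a strict gain.** We claim there is $c\in(0,1]$ such that, for all $P$, $s$ and $\varphi$,

$$\Phi_s(\mathrm{Word}_\rho(P))\ge\Phi_s(\mathrm{Word}_{\varphi\rho}(P))+c(1-\varphi).\tag{10}$$

If $a=0$ and $\rho=1$, all votes on a word agree, so we first replace $r$ by $\min(r,1)$. By Lemma A.1, every mixture component has nonnegative gain. Consider a component with no document inputs and $r_0\ge1$ votes. Some such component has positive weight.

Votes of strength $\varphi\rho$ arise by flipping each original vote with probability $(1-\varphi)/2$. The new posterior mean $M'$ is a conditional expectation of the old one, $M$. Since $\Phi_s(z)-z^2$ is convex, the gain is at least $\tau^2\mathbb E(M-M')^2$.

The vectors $x=(+,\dots,+)$ and $\tilde x=(-,+,\dots,+)$ have positive probability and different values of $M$. Each is turned into $x$ with probability at least $2^{-r_0}(1-\varphi)$. So $\mathbb E(M-M')^2$ is at least a positive constant times $1-\varphi$. This proves (10).

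**Step 4. Catching up.** Suppose $U_k\succeq\varphi\bar U_k$, which holds for $k=0$ with $\varphi=0$. Apply Lemma A.1, also weakening the expert label by the factor $\varphi$, and then Lemma C.1. This gives $\mathrm{Doc}(U_k)\succeq\varphi\,\mathrm{Doc}(\bar U_k)$. Lemma A.1, (10) and Lemma C.1 then give

$$\Phi_s(U_{k+1})\ge\Phi_s\big(\mathrm{Word}_{\varphi\rho}(\varphi\,\mathrm{Doc}(\bar U_k))\big)+c(1-\varphi)\ge\Phi_s(\varphi\bar U_{k+1})+c(1-\varphi).$$

For $|u|\le\tau$ we have $\partial_\varphi\Phi_s(\varphi u)\le2/(1-\tau\varphi)^2$. Hence $U_{k+1}\succeq\varphi'\bar U_{k+1}$ whenever $\varphi\le\varphi'<1$ and

$$\frac{2(\varphi'-\varphi)}{(1-\tau\varphi')^2}\le c(1-\varphi).$$

Thus $U_k\succeq(1-\epsilon_k)\bar U_k$, where $\epsilon_0=1$ and $\epsilon_{k+1}=\epsilon_k-c\epsilon_k^3/8$. This recursion gives $\epsilon_k\le(1+ck/4)^{-1/2}$. If $\tau<1$, we may instead take $\epsilon_k=(1-c(1-\tau)^2/2)^k$.

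Applying Lemmas A.1 and C.1 at the root gives $q_k\ge(1-\epsilon_k)^2\bar q_k$. So $\bar q_k-q_k\le2\epsilon_k$.

**Step 5. Conclusion.** Any label based on the information in Step 2 has accuracy at most $A_k(N)+\mathbb E|\bar m-m_1^{(k)}|$. By (9),

$$A_k\le\liminf_NA^*(N)\le\limsup_NA^*(N)\le A_k+\sqrt{2\epsilon_k}.$$

This proves optimality and both rates. Jensen's inequality and (9) give the statement about posterior means.

Finally, the true labels of $R$ random documents select a global relabeling that is within $O(R^{-1/2})$ of the better one in expected accuracy. For fixed $R$, these documents are non-interior with probability tending to $1$, so the same upper bound applies. Let $R\to\infty$. ∎

# E Appendix to Section 5: Remaining Proofs

**Proof of Theorem 5.2.** (1) Apply (8) to both updates. The second moment $\bar w_k$ of $\bar U_k$ satisfies

$$\bar w_{k+1}\le\kappa\bar w_k+\frac{\tau^2\rho^2\,\mathbb E[f_vr_v]}{(2a+1)^2}.$$

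Also $(2A_k-1)^2\le q_k\le\bar q_k\le L\bar w_k$. This proves the bound.

Without a reference, $\bar q_k\to0$. Step 2 of Appendix D then gives $\mathbb E\,|\mathbb E[y_1\mid\text{data},y_2]|\to0$. Expanding the square shows that $\mathbb E(N^{-1}\sum_n\hat y_ny_n)^2\to0$.

(2) Consider an update with prior variance $b$ and a random number $d$ of inputs, each with second moment $q$. Put $X=\mathbf 1\{d\le R\}\sum_jz_j$ and $d_R=\mathbb E[d;\,d\le R]$. Then $\mathbb E[tX]=b\,d_Rq$ and $\mathbb EX^2\le d_Rq(1+Rq)$. By Cauchy–Schwarz,

$$\mathbb EM^2\ge\frac{b^2d_Rq}{1+Rq}.$$

Applying this to both updates shows that the second moment $w_k$ of $U_k$ satisfies $w_{k+1}\ge\kappa_Rw_k/(1+C_Rw_k)$. Here $\kappa_R\uparrow\kappa$, and neither constant depends on the reference.

Choose $R$ with $\kappa_R>1$. Since $w_0>0$, we get $\liminf_kw_k\ge(\kappa_R-1)/C_R$. Finally, $2A_k-1\ge q_k\ge\mathbb P(L_1\ge1)\,w_k$. ∎

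**Proof of Proposition 5.3.** Take $\tau=f_v=r_v=1$ and $\eta=0$. Let lengths be Poisson with mean $L=400/\varepsilon$, and set $d:=\alpha L=5\log(4e/\varepsilon)$. Fix $\varepsilon$ so small that $\varepsilon^2dL/(1-\varepsilon)<\frac12$.

*Iteration stalls.* For this prior, the denominator of $B_\pi$ is at least $1-\varepsilon$, and its numerator is $\varepsilon\sum_{|J|\text{ odd}}\prod_{j\in J}z_j$. Use orthogonality under the symmetric input laws, and (8) for documents. This gives

$$w_{k+1}\le\frac{\varepsilon^2}{1-\varepsilon}\big[\sinh(dLw_k)+\rho^2\cosh(dLw_k)\big],\qquad w_0=\varepsilon^2\rho^2.$$

So $\sup_kw_k=O(\rho^2)$ as $\rho\downarrow0$. Choose $\rho>0$ with $\sup_kA_k\le0.51$.

*Exhaustive search succeeds.* Call a labeling $y'$ admissible if $|\sum_ny'_n|\le N/100$ and at least $\varepsilon V/2$ words are absent from one of its two classes. The truth is admissible with high probability.

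Given typical $(y,t)$, the counts $X_{nv}$ are independent Poisson variables with means $(1+o(1))\frac LV(1+y_nt_v)$. Suppose $|\sum_ny'_n|\le N/100$ and $|y\cdot y'|\le N/10$. Then every word has expected count at least $0.4d$ in each class of $y'$. So $y'$ is admissible with probability at most

$$\big(4e\cdot e^{-0.4d}/\varepsilon\big)^{\varepsilon V/2}=e^{-(40+o(1))N}.$$

By a union bound, with high probability every admissible $y'$ has $|y\cdot y'|>N/10$. Select one without looking at the votes.

It remains to orient it. Given $(X,y,t)$, the statistic $\sum_{n,v}y'_nX_{nv}\xi_v$ has variance $O_P(N)$ and mean $\rho\sum_ny'_ny_nI_n$, where $I_n$ counts the non-neutral tokens of document $n$. The $I_n$ are asymptotically Poisson with mean $400$, so $\sum_n|I_n-400|\le(20+o_P(1))N$. Since $400\,|y\cdot y'|>40N$, the statistic has the sign of $y\cdot y'$ with high probability. Multiplying $y'$ by that sign gives accuracy at least $0.55$. ∎
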